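# THE SHARP COST OF ONE BARRIER UPDATE IN INFEASIBLE PATH-FOLLOWING METHODS FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Full-Newton step infeasible interior-point methods multiply the residual and the barrier parameter by $1-\theta$ in each main iteration, with $\theta$ of order $1/n$. Many kernel functions have been tried without improving this order. We determine how many steps one such update requires, for methods that follow the usual perturbed problems and keep the complementarity products within constant factors of the barrier parameter. Let $R\le 2^{n/2}$ bound the size of a solution relative to the starting point, and let $\theta\le 1/2$. The worst-case number of steps is $\Theta(1+\sqrt{\theta(n+R)})$. Full Newton steps attain the upper bound. The lower bound holds for all search directions, and already for linear optimization. Hence a method of this class with a bounded number of steps per update needs $\theta=\mathcal O(1/n)$, whatever its kernel function and however large its starting point.

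*Keywords:* linear complementarity problems, infeasible interior-point method, kernel function, barrier update parameter, lower bound

*Classification:* 90C51, 90C33

## 1. INTRODUCTION

The monotone linear complementarity problem (LCP) contains linear optimization (LO) and convex quadratic optimization. Feasible interior-point methods solve it in $\mathcal O(\sqrt n\log(1/\epsilon))$ iterations [7]. The classical infeasible interior-point methods (IIPMs) have the weaker bound $\mathcal O(n\log(1/\epsilon))$, provided that the starting point dominates a solution [9, 13].

Roos [14] introduced an IIPM without line searches. Each main iteration multiplies the residual and the barrier parameter by $1-\theta$, using one feasibility step and a bounded number of centering steps. He obtained $\theta=\Theta(1/n)$ and conjectured an estimate that would allow $\theta=\Theta(1/\sqrt n)$. Gu and Roos [4] disproved that estimate. Their example concerns a quantity used in the analysis. As far as we know, it has remained open whether the algorithm itself, or a variant with another search direction, admits a larger order of $\theta$.

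The method was extended to monotone LCPs in [8] and simplified in [15]. Its feasibility step has since been derived from many kernel functions (KFs); see [6, 12, 19]. Recently Guerdouh, Chikouche and Kheirfam [5] used the finite hyperbolic KF

$$\psi_h(t)=\frac{t^2-1}{2}-\int_1^t\frac{\cosh 1}{\cosh y}\,dy \tag{1}$$

with $\theta=1/(22n)$ and four Newton steps per update. They also observed that constant values of $\theta$ work well on a triangular test problem. This raises two questions. Can a better KF change the order of $\theta$? If not, how many steps does a larger update cost?

We answer both questions for the methods of Definition 2.1. These follow the perturbed problems of [14] and keep the products $x_is_i$ below $\Gamma$ times the barrier parameter. Let $R\le2^{n/2}$ bound the size of a solution relative to the starting point. The assumption of [5] gives $R\le n$.

- One update with $\theta\le1/2$ costs $\Theta(1+\sqrt{\theta(n+R)/\Gamma})$ straight steps in the worst case (Theorem 3.7). For constant $\Gamma$, full Newton steps attain this order.
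- For constant $\Gamma$, a method with at most $c$ steps per update can only guarantee $\theta=\mathcal O(c^2/(n+R))$. This remains true if the updates are chosen adaptively, as long as each changes the barrier parameter by a bounded factor (Corollary 3.8). Thus the order of the bounds in [5, 8, 14, 15] is optimal for their scheme, and enlarging the starting point does not help.
- The algorithm of [5] can leave the nonnegative orthant as soon as $\theta\ge 21/(n-2)$ (Section 4).

For steps induced by (1), the upper bound on the products is automatic, because $\psi_h'$ is bounded below. This observation is our starting point.

Our lower bound uses three earlier ideas. The first is Murty's triangular matrix [10, 11], which is, up to transposition, the test matrix of [5]. The second is the use of repeated constraints to displace a central path, due to Deza, Nematollahi and Terlaky [2]. The third is to count the pieces of an arbitrary polygonal trajectory, as Allamigeon, Benchimol, Gaubert and Joswig [1] do. The bounds in [1, 2], like that of Todd and Ye [16], concern feasible methods. The new point is that an infeasible path can make order $\sqrt{\theta n}$ turns while its parameter changes only by the factor $1-\theta$.

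Our upper bound uses the largest-step rule of [3]. The usual analysis estimates every step separately, whereas we add an inequality over consecutive steps. Total bounds with the factor $\sqrt n$ are known for homogeneous models [18], and one is reported for an arc-search IIPM for LO in [17]. These results do not address the cost of a prescribed update.

Throughout, $e$ is the all-one vector and $\|\cdot\|$ is the Euclidean norm. Products, quotients, square roots and inequalities between vectors are componentwise.

Section 2 describes the class of methods. Section 3 proves the upper and lower bounds. Section 4 gives a small explicit test problem, and Section 5 contains concluding remarks.

## 2. PRELIMINARIES

We consider the problem

$$(P)\qquad s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge 0,$$

where $q\in\mathbb R^n$ and $u^TMu\ge0$ for all $u\in\mathbb R^n$.

### 2.1. Perturbed problems and the size of a solution

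An IIPM starts from $x^0,s^0>0$ with $x^0s^0=\mu^0e$. Passing to the variables $x/x^0$ and $s/s^0$ replaces $M$ by $X^0MX^0/\mu^0$, where $X^0=\operatorname{diag}(x^0)$. This preserves monotonicity and skew-symmetry. We therefore assume

$$x^0=s^0=e,\qquad \mu^0=1,\qquad r^0=e-Me-q .$$

The *size* of a solution $(x^*,s^*)$ is $e^T(x^*+s^*)$. We write $\mathcal P(n,R)$ for the class of monotone LCPs of order $n$ that have a solution of size at most $R$. The usual assumption $x^*\le x^0$, $s^*\le s^0$ gives $R\le n$, by complementarity. A very large starting point corresponds to $R$ close to zero.

A *point* is a triple $(x,s,\lambda)$ with $x,s\ge0$, $0\le\lambda\le1$ and $s-Mx-q=\lambda r^0$. The last equation can be written as

$$s=M(x-\lambda e)+(1-\lambda)q+\lambda e. \tag{2}$$

We call $\lambda$ the *level*. The points of level $\lambda$ are the feasible points of the perturbed problem $(P_\lambda)$ of [5, 8].

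If $(P)$ is solvable, each level $\lambda\in(0,1]$ contains exactly one point with $xs=\lambda e$ [7, 8]. This point is the *center*. It depends continuously on $\lambda$, by the implicit function theorem.

### 2.2. An iteration of a path-following method

A *straight step* is the line segment between two points. Since (2) is linear in $(x,s,\lambda)$, the whole segment consists of points.

**Definition 2.1.** Let $0\le\gamma\le1\le\Gamma$. A *$(\gamma,\Gamma)$-method* generates points $(x^k,s^k,\nu_k)$, called main iterates, which start at $(e,e,1)$ and whose positive levels $\nu_k$ decrease to zero. We require the following.

1. Each main iterate satisfies $x^ks^k\ge\gamma\nu_ke$.
2. Main iterate $k$ is joined to main iterate $k+1$ by finitely many straight steps.
3. Every point of these steps satisfies $\lambda\le\nu_k$ and $xs\le\Gamma\nu_ke$.

The method has *constant update* $\theta$ if $\nu_k=(1-\theta)^k$.

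The definition does not restrict how the steps are computed. They may use randomization, several linear systems, or full knowledge of the problem. The stopping rule is discussed in Remark 3.9.

### 2.3. Kernel functions

Let $\psi$ be a KF, that is, a differentiable convex function on $(0,\infty)$ that is minimal at $1$. At a point with $x,s>0$, choose $\mu>0$ and a target level $\lambda'\in[0,\lambda]$. Put

$$v=\sqrt{xs/\mu},\qquad d_x=v\,\Delta x/x,\qquad d_s=v\,\Delta s/s .$$

The direction induced by $\psi$ solves

$$M\Delta x-\Delta s=(\lambda-\lambda')r^0,\qquad d_x+d_s=-\psi'(v). \tag{3}$$

Feasibility steps have $\lambda'<\lambda$, and centering steps have $\lambda'=\lambda$.

**Lemma 2.2.** Suppose that $-\psi'(v_i)\le B$ for all $i$, where $B\ge0$. Take a step of length at most one along (3) that ends in the nonnegative orthant. Then every point $(\tilde x,\tilde s)$ of the step satisfies

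$$\tilde x_i\tilde s_i\le\max\{x_is_i,\ (1+B/2)^2\mu\},\qquad i=1,\dots,n.$$

*Proof.* Let $t\le1$ be the step length that leads to $(\tilde x,\tilde s)$. The vectors $v+td_x$ and $v+td_s$ are nonnegative. By the arithmetic-geometric mean inequality,

$$\sqrt{\tilde x\tilde s/\mu}=\sqrt{(v+td_x)(v+td_s)}\le v-\tfrac t2\psi'(v).$$

Component $i$ on the right is at most $v_i$ if $v_i\ge1$, and at most $1+B/2$ otherwise. □

Consider a kernel-based IIPM whose main iterates satisfy $\gamma\nu_ke\le x^ks^k\le\Gamma_0\nu_ke$, and which uses values $\mu\le\nu_k$ during iteration $k$. If its steps satisfy the assumptions of Lemma 2.2, it is a $(\gamma,\Gamma)$-method with

$$\Gamma=\max\{\Gamma_0,(1+B/2)^2\}.$$

For the KF (1) we have $-\psi_h'(t)=\cosh1/\cosh t-t<\cosh1$ for every $t>0$. So steps induced by (1) need no condition on the inner iterates other than positivity. For any other fixed KF, a constant $B$ exists as soon as the inner iterates keep $v$ bounded away from zero. This covers the classical centering steps in their region of quadratic convergence.

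## 3. ANALYSIS OF ONE BARRIER UPDATE

We first prove an inequality that can be added over consecutive steps, and derive the upper bounds from it. We then construct problems on which these bounds are attained. In this section $0<\theta\le1/2$.

### 3.1. Technical lemmas

Fix a solution $(x^*,s^*)$ of size at most $R$, and define

$$F=e^T(x+s),\qquad Q=x^Ts^*+s^Tx^*,\qquad E=F-Q .$$

Both $F$ and $Q$ are nonnegative at every point. Let $\mathcal N$ be the set of points with $\lambda>0$ and $\|xs/\lambda-e\|\le1/4$. The bound on $F$ in the next lemma is standard; see [9, 14].

**Lemma 3.1.**

(a) Let $(x,s,\lambda)$ and $(x+\Delta x,s+\Delta s,(1-\alpha)\lambda)$ be points, with $\alpha,\lambda>0$. If $\Delta E$ is the change of $E$ between them, then

$$-\frac{\Delta x^T\Delta s}{\alpha\lambda}\le\Delta E+n\alpha .$$

(b) On $\mathcal N$ we have $F\le\frac94n+R$. If $\lambda<1$, we also have $Q\le2n+R+\frac1{8(1-\lambda)}$.

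*Proof.* (a) Put $f=e-x^*$ and $g=e-s^*$. Then $r^0=g-Mf$, so $\Delta s+\alpha\lambda g=M(\Delta x+\alpha\lambda f)$. Monotonicity gives

$$0\le\Delta x^T\Delta s+\alpha\lambda\,(g^T\Delta x+f^T\Delta s)+\alpha^2\lambda^2f^Tg .$$

The expression in parentheses is $\Delta E$. Moreover, $f^Tg=n-e^T(x^*+s^*)\le n$ and $\lambda\le1$. This proves (a).

(b) By (2), $s-\lambda e-(1-\lambda)s^*=M(x-\lambda e-(1-\lambda)x^*)$. Monotonicity gives

$$\lambda F+(1-\lambda)Q\le x^Ts+n\lambda^2+\lambda(1-\lambda)R. \tag{4}$$

Since $x^Ts\le\frac54n\lambda$, the bound on $F$ follows.

Let $v=\sqrt{xs/\lambda}$. Then $F\ge2\sqrt\lambda\,e^Tv$ and $\|v-e\|\le\|v^2-e\|\le\frac14$. Hence (4) yields

$$(1-\lambda)(Q-R)\le\|\sqrt\lambda\,v-\lambda e\|^2\le\Big(\tfrac14+(1-\lambda)\sqrt n\Big)^2\le\tfrac18+2n(1-\lambda)^2 .$$

Division by $1-\lambda$ completes the proof. □

**Lemma 3.2.** Consider $k$ consecutive straight steps whose endpoints lie in $\mathcal N$. Suppose that they start at $(e,e,1)$ or at a level at most $1-\theta$, and that the final level is at least $1-\theta$ times the initial one. Let step $j$ multiply the current level $\lambda$ by $1-\alpha_j$, where $\alpha_j>0$, and let it satisfy

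$$-\Delta x^T\Delta s\ge\lambda\big(\kappa-\tfrac43n\alpha_j^2\big) \tag{5}$$

for a fixed $\kappa>0$. Then

$$k^2\le\frac{8.4\,\theta(n+R)+0.175}{\kappa}.$$

*Proof.* We have $\sum_j\alpha_j\le-\ln(1-\theta)\le1.4\,\theta\le0.7$. By (5) and Lemma 3.1(a), each step satisfies

$$\kappa/\alpha_j\le\Delta E+\tfrac73n\alpha_j .$$

The sum of the terms $\Delta E$ is at most the final value of $F$ plus the initial value of $Q$. At $(e,e,1)$ we have $Q\le R$. Lemma 3.1(b) therefore gives

$$\kappa\sum_j\frac1{\alpha_j}\le\tfrac{17}4n+2R+\frac1{8\theta}+\tfrac73\cdot0.7\,n\le6(n+R)+\frac1{8\theta}.$$

The claim follows from $k^2\le(\sum_j\alpha_j)(\sum_j1/\alpha_j)$. □

### 3.2. Upper bounds

At a point of $\mathcal N$, consider the Newton system

$$M\Delta x-\Delta s=\alpha\lambda r^0,\qquad s\Delta x+x\Delta s=(1-\alpha)\lambda e-xs. \tag{6}$$

Its matrix does not depend on $\alpha$, and its solution is affine in $\alpha$. After squaring, the condition

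$$\|\Delta x\Delta s\|\le\tfrac14(1-\alpha)\lambda \tag{7}$$

is therefore a polynomial inequality of degree at most four in $\alpha$.

---

**Algorithm 1:** infeasible full-Newton step method with a prescribed update

**Input:** an accuracy parameter $\epsilon>0$ and an update parameter $\theta\in(0,1/2]$.

1. Set $x:=e$, $s:=e$, $\lambda:=1$.
2. **while** $\max\{x^Ts,\lambda\|r^0\|\}\ge\epsilon$ (main iteration)
   - Set $\nu^+:=(1-\theta)\lambda$.
   - **while** $\lambda>\nu^+$ (inner iteration)
     - Choose the largest $\alpha\in[0,1-\nu^+/\lambda]$ for which the solution of (6) satisfies (7).
     - Set $(x,s,\lambda):=(x+\Delta x,\ s+\Delta s,\ (1-\alpha)\lambda)$.

---

**Theorem 3.3.** On $\mathcal P(n,R)$, Algorithm 1 is a well-defined $(\frac34,\frac54)$-method. Each main iteration takes at most $4+15\sqrt{\theta(n+R)}$ full Newton steps.

*Proof.* Suppose that the current point lies in $\mathcal N$, and use the scaled directions with $\mu=\lambda$. Then $\Delta x\Delta s=\lambda d_xd_s$ and $d_x+d_s=((1-\alpha)e-v^2)/v$. Since $v^2\ge\frac34e$,

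$$\|d_x+d_s\|^2\le\tfrac43\big(\tfrac14+\alpha\sqrt n\big)^2\le\tfrac16+\tfrac83n\alpha^2 .$$

Consequently

$$\|d_xd_s\|\le\tfrac12\big(\|d_x\|^2+\|d_s\|^2\big)\le\tfrac1{12}+\tfrac43n\alpha^2-d_x^Td_s. \tag{8}$$

For $\alpha=0$, monotonicity gives $d_x^Td_s\ge0$, so (7) holds strictly. Hence the chosen $\alpha$ exists and is positive.

For $t\in[0,1]$ put $\lambda_t=(1-t\alpha)\lambda$. By (6),

$$(x+t\Delta x)(s+t\Delta s)-\lambda_te=(1-t)(xs-\lambda e)+t^2\Delta x\Delta s .$$

By (7), the right-hand side has norm at most $\lambda_t/4$. Thus no component vanishes along the step, and the whole step lies in $\mathcal N$.

If a step does not reach $\nu^+$, then (7) holds with equality. Since $\alpha\le1/2$, inequality (8) gives

$$-d_x^Td_s\ge\tfrac18-\tfrac1{12}-\tfrac43n\alpha^2 .$$

This is (5) with $\kappa=1/24$. By Lemma 3.2, a main iteration contains at most $3+15\sqrt{\theta(n+R)}$ such steps. One further step reaches $\nu^+$. □

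Larger products allow longer steps. The next result only asserts that such steps exist. We use it to show that our lower bound has the correct dependence on $\Gamma$.

**Proposition 3.4.** Let $\Gamma\ge5/4$. On $\mathcal P(n,R)$ there is a $(1,\Gamma)$-method with constant update $\theta$ that takes at most $2+4\sqrt{\theta(n+R)/\Gamma}$ straight steps per main iteration.

*Proof.* We join centers. From the center of level $\lambda$, go to the center of the smallest level $\lambda'=(1-\alpha)\lambda\ge\nu^+$ for which

$$\min_i\Delta x_i\Delta s_i\ge-4(\Gamma-1)\lambda .$$

By continuity, $\lambda'<\lambda$, and equality holds if $\lambda'>\nu^+$. Along the step, the $i$th product is

$$(1-t)\lambda+t\lambda'-t(1-t)\Delta x_i\Delta s_i\le\Gamma\lambda .$$

For two centers, the arithmetic-geometric mean inequality gives $\Delta x_i\Delta s_i\le(\sqrt\lambda-\sqrt{\lambda'})^2\le\alpha^2\lambda$ for every $i$. Hence each step with $\lambda'>\nu^+$ satisfies (5) with $\kappa=4(\Gamma-1)\ge\frac45\Gamma\ge1$. Lemma 3.2 gives the result. □

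### 3.3. The lower bound

The problem below has two parts. In the first, many copies of one constraint hold a variable $p_0$ close to zero. A large multiple of $p_0-\lambda$ then changes rapidly with the level. In the second part, Murty's matrix folds this motion repeatedly, and each fold doubles the number of oscillations.

**Theorem 3.5.** Let $0<R\le2^{n/2}$, $0\le\gamma\le1\le\Gamma$ and $W=\gamma n+R$. Let $\nu>0$ satisfy

$$\Gamma\nu\le\frac{\theta\min\{1,R\}^2}{n^2(n+R)}. \tag{9}$$

There is a problem in $\mathcal P(n,R)$ with skew-symmetric $M$ that has the following property. Suppose that a path of straight steps satisfies these conditions:

1. all its points have $\lambda\le\Gamma\nu$ and $xs\le\Gamma\nu e$;
2. its first point has $\lambda\ge\nu$ and $xs\ge\gamma\lambda e$;
3. its last point has $\lambda\le\nu^+:=(1-\theta)\nu$.

Then the path has at least $\frac1{111}\sqrt{\theta W/\Gamma}$ steps.

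*Proof.* If $\theta W/\Gamma<3072$, the bound is less than one and there is nothing to prove. Otherwise, let $m\ge1$ be the largest integer with

$$4^m\le\frac{\theta W}{768\,\Gamma}. \tag{10}$$

Since $W\le n+2^{n/2}\le3\cdot2^{n/2}$, we have $m\le(n-2)/4$. Thus $n\ge6$ and $N:=n-2m-1\ge n/2$.

Put $\eta=\sqrt{\Gamma\nu}$. All levels and all products on the path are at most $\eta^2$. From (9), $m\le n/4$ and $2^{m+1}\le4^m\le n+R$, we obtain

$$3\eta^2+2m\eta\le1,\qquad 2^{m+1}\eta^2\le1,\qquad n\eta^2\le1\le W/8. \tag{11}$$

*Step 1: the problem.* Define

$$h_j=4\eta\,(2^{m-j+1}-1),\qquad c_j=\tfrac34h_j\qquad(1\le j\le m+1),$$

$$a_j=\eta\,(2^{m-j+2}-1)\qquad(1\le j<m).$$

These numbers satisfy

$$c_j-2c_{j+1}=3\eta,\qquad h_{j+1}=a_j-3\eta=h_j-a_j-\eta. \tag{12}$$

Further, let

$$c_0=\frac R2,\qquad G=\frac{4h_1}{\theta\nu},\qquad b_1=\frac{G\nu^++h_1}{1-\nu^+},\qquad b_{j+1}=b_j-a_j .$$

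Consider the LO problem of minimizing $\sum_{j=0}^mc_jp_j$ over $p_0,\dots,p_m\ge0$, subject to

$$Gp_0+2\sum_{1\le i<j}p_i+p_j+b_j\ge0\qquad(1\le j\le m)$$

and to $N$ copies of the constraint $-p_0\ge0$.

Let $w_j$ and $y_j$ be the slack and the multiplier of the $j$th displayed constraint. Let $u_i$ and $t_i$ be those of the $i$th copy, and let $d_j$ be the dual slack of $p_j$. The optimality conditions form an LCP of order $n$ with a skew-symmetric matrix and

$$x=(p,y,t),\qquad s=(d,w,u),\qquad q=(c,b,0).$$

We have $5h_1\le b_1\le8h_1/\theta$ and $\sum_ja_j<2^{m+2}\eta\le2h_1$. Hence $q\ge0$, and $(0,q)$ is a solution. By (9) and (10),

$$\sum_{j=1}^m(c_j+b_j)\le\frac{35\,m\,2^m\eta}{\theta}\le\frac{35\,m}{\theta}\sqrt{\frac{\theta W\nu}{768}}\le\frac{35\,mR}{n\sqrt{768}}<\frac R2 .$$

So the problem belongs to $\mathcal P(n,R)$.

Put $z_j=w_j-p_j$ and $Y_j=\sum_{i=j}^m(y_i-\lambda)$ for $1\le j\le m$, and put $Y_{m+1}=0$. Equation (2) now reads

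$$z_j=G(p_0-\lambda)+2\sum_{1\le i<j}(p_i-\lambda)+(1-\lambda)b_j\qquad(1\le j\le m), \tag{13}$$

$$d_j=(1-\lambda)c_j+\lambda-Y_j-Y_{j+1}\qquad(1\le j\le m), \tag{14}$$

$$u_i=2\lambda-p_0,\qquad d_0=(1-\lambda)c_0+\lambda+\sum_{i=1}^N(t_i-\lambda)-GY_1. \tag{15}$$

*Step 2: along the path, $z_{j+1}$ is an approximate fold of $z_j$.* Since $y\ge0$, we have $Y_{j+1}\ge-(m-1)\lambda$. As $d_j\ge0$, equation (14) gives

$$Y_j\le(1-\lambda)c_j+m\lambda. \tag{16}$$

This also holds for $j=m+1$. Using (14), (16), (12) and (11), we get for $1\le j\le m$

$$d_j+y_j=(1-\lambda)c_j+2\lambda-2Y_{j+1}\ge3\eta(1-\lambda)-2m\lambda\ge2\eta .$$

Thus $d_j\ge\eta$ or $y_j\ge\eta$. Since $p_jd_j\le\eta^2$ and $y_jw_j\le\eta^2$, it follows that $\min\{p_j,w_j\}\le\eta$.

By (13),

$$z_{j+1}=z_j+2p_j-2\lambda-(1-\lambda)a_j .$$

Here $z_j+2p_j=|z_j|+2\min\{p_j,w_j\}$. Moreover, (11) gives $2\lambda\le\eta$ and $\lambda a_j\le\eta$. Hence every point of the path satisfies

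$$|z_j|-a_j-\eta\ \le\ z_{j+1}\ \le\ |z_j|-a_j+3\eta .$$

In view of (12), for $1\le j<m$,

$$|z_j|\ge h_j\ \Longrightarrow\ z_{j+1}\ge h_{j+1},\qquad\quad z_j=0\ \Longrightarrow\ z_{j+1}\le-h_{j+1}. \tag{17}$$

*Step 3: $z_1$ moves from at most $-h_1$ to at least $h_1$.* At the first point, $t_iu_i\ge\gamma\lambda$ and $u_i\le2\lambda$. Hence $t_i\ge\gamma/2$.

By (16) and (11), $Y_1\le3\cdot2^m\eta$. Also $G\le16\cdot2^m\eta/(\theta\nu)$. Therefore (10) gives

$$GY_1\le48\cdot4^m\,\Gamma/\theta\le W/16 .$$

Now (15) and (11) yield

$$d_0\ge\frac R4+\frac{\gamma n}4-n\eta^2-\frac W{16}\ge\frac W{16}.$$

It follows that $p_0\le16\Gamma\nu/W\le\theta\nu/2$. Since $\lambda\ge\nu$ at the first point, (13) gives

$$z_1\le G\big(\tfrac12\theta\nu-\nu\big)+(1-\nu^+)b_1=-\tfrac12G\theta\nu+h_1=-h_1 .$$

At the last point, $p_0\ge0$ and $\lambda\le\nu^+$. There we have

$$z_1\ge-G\nu^++(1-\nu^+)b_1=h_1 .$$

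*Step 4: counting the steps.* We claim that the path contains $2^{j-1}+1$ successive points at which $|z_j|\ge h_j$ and the signs of $z_j$ alternate. For $j=1$ this is Step 3.

Suppose that the claim holds for some $j<m$. By continuity, $z_j$ has a zero between any two consecutive points of the list. By (17), $z_{j+1}\ge h_{j+1}$ at the old points and $z_{j+1}\le-h_{j+1}$ at these zeros. This proves the claim for $j+1$.

Since $h_m>0$, the function $z_m$ has $2^{m-1}$ zeros on the path that are separated by points with $z_m\ne0$. On a straight step $z_m$ is affine, so no step contains two of these zeros. By the maximality of $m$ in (10), the number of steps is at least

$$2^{m-1}>\frac14\sqrt{\frac{\theta W}{768\,\Gamma}}>\frac1{111}\sqrt{\frac{\theta W}{\Gamma}}. \qquad\square$$

**Remark 3.6.**

- Straightness is used only in the last paragraph. For a path of polynomial arcs of degree at most $D$ that satisfies conditions 1–3, the bound is divided by $D$. So higher-order steps of bounded degree do not change its order.
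- Write the LO problem in standard form, with primal variables $(p,w)$ and dual slacks $(d,y)$. Start these variables at $e$ and the free dual variables at zero. The perturbed problems of [14] then reduce to (13)–(15), so the theorem also applies to IIPMs for LO.

### 3.4. The value of the parameter θ and the iteration bound

We can now state the main result.

**Theorem 3.7.** Let $0<\theta\le1/2$, $0<R\le2^{n/2}$, $0<\gamma\le3/4$ and $\Gamma\ge5/4$. Let $c^*$ be the least integer such that some $(\gamma,\Gamma)$-method with constant update $\theta$ takes at most $c^*$ straight steps in every main iteration, on every problem of $\mathcal P(n,R)$. Then

$$\max\left\{1,\ \frac1{111}\sqrt{\frac{\theta(\gamma n+R)}{\Gamma}}\right\}\ \le\ c^*\ \le\ 2+4\sqrt{\frac{\theta(n+R)}{\Gamma}} .$$

For fixed $\gamma$ and $\Gamma$ we have $c^*=\Theta(1+\sqrt{\theta(n+R)})$, and Algorithm 1 attains this order with full Newton steps.

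*Proof.* Choose $k$ so large that $\nu=(1-\theta)^k$ satisfies (9). On the problem of Theorem 3.5, main iteration $k$ satisfies conditions 1–3. This gives the lower bound. The remaining statements follow from Proposition 3.4 and Theorem 3.3. □

The lower bound does not require the updates to be fixed in advance.

**Corollary 3.8.** Let $0<\theta\le1/2$, $0<R\le2^{n/2}$ and $0<\beta\le1/2$. Consider a $(\gamma,\Gamma)$-method for $\mathcal P(n,R)$ that may choose its levels adaptively, subject to $\nu_{k+1}\ge\beta\nu_k$.

(a) If every main iteration takes at most $c$ straight steps and achieves $\nu_{k+1}\le(1-\theta)\nu_k$, then

$$\theta\le\frac{(222\,c)^2\,\Gamma}{\beta\,(\gamma n+R)}.$$

(b) On some problem of $\mathcal P(n,R)$, the method takes at least $\frac1{111}\sqrt{\beta(\gamma n+R)/(2\Gamma)}$ straight steps between two main iterates whose levels differ by a factor of at most $2/\beta^2$.

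*Proof.* Apply Theorem 3.5 with $\Gamma/\beta$ in place of $\Gamma$. Let $k$ be the last index with $\nu_k\ge\nu$, and let $l$ be the first index with $\nu_l\le(1-\theta)\nu$. Then $\nu_k<\nu/\beta$, so the path from main iterate $k$ to main iterate $l$ satisfies conditions 1–3.

In case (a) we have $l\le k+2$, so this path has at most $2c$ steps. For (b), take $\theta=1/2$ and note that $\nu_l>\beta\nu/2$. □

Fix $\gamma>0$ and $\Gamma$. A method with constant update $\theta\le1/2$ needs at least $\ln(\gamma n/\epsilon)/(1.4\,\theta)$ main iterations to reach $x^Ts<\epsilon$. Suppose that it takes a bounded number of steps per main iteration on all of $\mathcal P(n,R)$. Then Corollary 3.8 forces $\theta=\mathcal O(1/(n+R))$, and the method performs

$$\Omega\Big((n+R)\log\frac n\epsilon\Big)$$

iterations. For $R\le n$ this is the order of the bounds in [5, 8, 14, 15]. The conclusion holds for arbitrarily small $R>0$.

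At the other end of the range, Algorithm 1 with $\theta=1/2$ halves the level in $\mathcal O(\sqrt{n+R})$ Newton steps. Part (b) shows that this dependence on $n$ and $R$ is optimal within the class.

**Remark 3.9.** A stopping rule does not avoid the critical update unless the accuracy is low. For $1\le R\le n$, $\theta\ge1/n$ and fixed $\gamma>0$, $\Gamma$, $\beta$, condition (9) permits $\nu=\Omega(n^{-4})$. The gap there is $\Omega(n^{-3})$. So the critical update is reached whenever $\epsilon$ is below a constant multiple of $n^{-3}$.

## 4. AN EXPLICIT TEST PROBLEM

The constants in Theorem 3.5 are large. For methods that reach the new level in one full feasibility step, a simpler problem gives a small constant.

Let $n\ge3$ and $0<\nu<1$. Consider the skew-symmetric LCP with $x=(p,y,t_1,\dots,t_{n-2})$, $s=(d,w,u_1,\dots,u_{n-2})$ and

$$d=-2y+\sum_{i=1}^{n-2}t_i,\qquad w=2p+\frac{\nu}{1-\nu},\qquad u_i=-p. \tag{18}$$

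It has the solution $x=0$, of size $\nu/(1-\nu)$.

**Proposition 4.1.** Let $0<\gamma\le1\le\Gamma$, $\nu\le\gamma/100$ and $0<\theta<1$. Let $(x,s,\nu)$ be a point of (18) with $\gamma\nu e\le xs\le\Gamma\nu e$. Suppose that $-\psi'(t)/t\le B'$ on $[\sqrt\gamma,\sqrt\Gamma]$. If the full step (3) with $\mu=\nu$ and $\lambda'=(1-\theta)\nu$ ends in the nonnegative orthant, then

$$\theta<\frac{8.2\,(2+B')\,\Gamma}{\gamma\,(n-2)} .$$

*Proof.* At level $\lambda$, equation (2) gives

$$w=2p+\frac{\nu-\lambda}{1-\nu},\qquad u_i=2\lambda-p,\qquad d+2y=3\lambda+\sum_i(t_i-\lambda).$$

At level $\nu$ we thus have $w=2p$ and $t_i\ge\gamma/2$. Using $pd\le\Gamma\nu$ and $yw\le\Gamma\nu$, we obtain

$$0.49\,\gamma(n-2)\le d+2y\le\frac{4\Gamma\nu}{w}.$$

Hence $w<8.2\,\Gamma\nu/(\gamma(n-2))$.

The second equation of (3) gives $\Delta w/w+\Delta y/y\le B'$. Since $\Delta y/y\ge-1$, the new value of $w$ is at most $(2+B')w$. On the other hand, every point of level $(1-\theta)\nu$ has $w\ge\theta\nu$. Combining these inequalities proves the claim. □

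The algorithm of [5] starts each feasibility step with $\|v^{-1}-v\|/\sqrt2\le1/16$. This gives $\rho^{-1}\le v_i\le\rho$ with $\rho=1.0452$. We may therefore take $\gamma=\rho^{-2}$ and $\Gamma=\rho^2$.

For the KF (1), the function $-\psi_h'(t)/t=\cosh1/(t\cosh t)-1$ is decreasing, and its value at $1/\rho$ is below $0.08$. The bound of Proposition 4.1 is then smaller than $21/(n-2)$.

Now let $21/(n-2)\le\theta<1$, and choose $\nu=(1-\theta)^k\le\gamma/100$ in (18). For sufficiently small $\epsilon$, the algorithm either fails before it has centered at level $\nu$, or leaves the orthant in its next feasibility step. The value $1/(22n)$ of [5] can thus be improved by at most a constant factor.

## 5. CONCLUSIONS AND REMARKS

For methods with fixed $\gamma$ and $\Gamma$, and in the parameter range of Theorem 3.7, one barrier update costs $\Theta(1+\sqrt{\theta(n+R)})$ steps. The factor $n$ in the bounds for full-Newton step IIPMs is therefore forced by the requirement that every update take a bounded number of steps. Within this class a KF can change only the constants. Larger updates are possible at the price of more steps, and Algorithm 1 pays the smallest possible order.

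The lower bounds concern the path defined by (2), not the difficulty of the problems themselves, which are all solved by $x=0$. They do not apply to homogeneous models, or to methods that change the direction of the residual, for instance through different primal and dual step lengths. They are worst-case statements, so they are consistent with the success of constant updates in the experiments of [5].
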